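# Quantum Public Coins and the Optimal Trade-off Between Copies and Proof Length for Spectral Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we hold copies of an unknown $d$-dimensional quantum state. Estimating its spectrum takes $\widetilde\Theta(d^2)$ copies. An untrusted prover can reduce this to $O(d)$ by sending all $d^2$ entries of the state. We determine how many bits a public-coin prover must send at every copy budget in between, when soundness is unconditional and the coins may be halves of EPR pairs.

For every $d\le s\le d^2$, we give a two-message proof for every unitarily invariant property, and for the trace distance between two unknown states. The verifier uses $\widetilde O(s)$ copies, and the prover sends $\widetilde O(d^2/s)$ classical bits. We prove that this trade-off is optimal up to polylogarithmic factors, even with any number of rounds, unlimited EPR pairs, and quantum messages from the prover.

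We also give a protocol with classical coins whose copy complexity and communication are both $\widetilde O(d^{4/3})$.

## 1 Introduction

How much data can an untrusted proof replace? Chiesa and Gur [CG18] posed this question for a verifier that samples from an unknown distribution over $[N]$. Natural label-invariant properties take $\widetilde\Theta(N)$ samples to test. Herman and Rothblum [HR22, HR23] verified them with $\widetilde O(\sqrt N)$ samples and communication, using secret coins and sending samples to the prover.

Herman [Her24] obtained a *public-coin* protocol, whose verifier sends only random coins and examines its samples after the conversation ends. Its sample complexity $s$ and communication $c$ are both $\widetilde O(N^{2/3})$. Chiesa and Gur had shown that for public coins $s\cdot c$ is at least of the order of the cost of testing. Herman asked whether his product of $N^{4/3}$ can be reduced toward this bound (see also [DDTZ26]). The underlying question is:

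*Can a public-coin proof make the product of sample size and proof length as small as the cost of testing?*

We answer this question for quantum states. The counterpart of a label-invariant property is a *unitarily invariant* property, one that depends only on the spectrum. Examples include von Neumann entropy, rank, and distance from the maximally mixed state. Recent work shows that estimating such quantities takes nearly $d^2$ copies, almost as many as learning the state [FOW26, Wan26, BST26].

Herman's approach is the natural starting point. A quantum verifier cannot send a sample to the prover and also keep it for a collision test, as the private-coin verifiers do. It can, however, send a uniformly random element of the domain and keep it, by sending half of a maximally entangled state. Messages of this kind are called *quantum public coins* [KLN19].

### 1.1 This Work: Optimal Public-coin Proofs for Unitarily Invariant Properties

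Distances between states are trace distances. The notation $\widetilde O$ hides factors polynomial in $\log d$ and $1/\varepsilon$.

**Theorem 1.1** (Main result)**.** *Let $\mathcal P$ be a unitarily invariant property of $d$-dimensional states. Let $0\le\varepsilon_c<\varepsilon_f\le1$ and $\varepsilon=\varepsilon_f-\varepsilon_c$. For every $d\le s\le d^2$ there is a 2-message protocol with quantum public coins such that:*

- *Completeness: if $\rho$ is $\varepsilon_c$-close to $\mathcal P$, the honest prover makes the verifier accept with probability at least $2/3$.*
- *Soundness: if $\rho$ is $\varepsilon_f$-far from $\mathcal P$, no prover, however powerful, makes the verifier accept with probability above $1/3$.*
- *Efficient verification: the verifier uses $\widetilde O(s)$ copies of $\rho$, and the prover sends $\widetilde O(d^2/s)$ classical bits. The coins are $\widetilde O(d^3/s^{3/2})$ EPR halves and random bits.*
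- *Copy-efficient prover: the honest prover uses $O(d^2/\varepsilon^2)$ copies.*

*The same bounds hold for verifying the trace distance between two unknown states to within $\varepsilon$.*

The EPR pairs do not depend on the input. If they are shared in advance, the proof is a single classical message. Its length is optimal throughout the range.

**Theorem 1.2** (Optimality)**.** *There is a constant $\varepsilon_0>0$ such that the following holds for large $d$. Let $\mathcal P=\{I/d\}$. Suppose that for every $\varepsilon_c$, with $\varepsilon_f=\varepsilon_c+\varepsilon_0$, there is a public-coin proof for $\mathcal P$ in which the verifier uses at most $s$ copies and the prover sends at most $c$ bits or qubits, where $c\ge1$. Then, regardless of the number of rounds and EPR pairs,*
$$s\cdot c\ge d^2/\log^{11}d\qquad\text{and}\qquad s=\Omega(d).$$

Without entanglement, both costs can still be polynomially smaller than $d^2$.

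**Theorem 1.3** (Classical coins)**.** *For every $d\le s\le d^{3/2}$, every unitarily invariant property has a 2-message public-coin proof with classical messages, $\widetilde O(s)$ copies and $\widetilde O(d^4/s^2)$ communication. Completeness and soundness are as in Theorem 1.1, and the honest prover uses $\widetilde O(d^2)$ copies.*

**Verification vs. testing.** The baseline proof system sends the whole density matrix, as in [CG18], and checks it by quantum state certification [BOW19]. To our knowledge, no earlier statistically sound proof for the spectrum had both copy complexity and communication $d^{2-\Omega(1)}$. The table omits the factors hidden by $\widetilde O$.

| | Copies | Prover's bits | EPR pairs |
|---|---|---|---|
| No prover | $d^2$ | $0$ | $0$ |
| Send and certify | $d$ | $d^2$ | $0$ |
| Theorem 1.3 | $s$ | $d^4/s^2$ | $0$ |
| Theorem 1.1 | $s$ | $d^2/s$ (optimal) | $d^3/s^{3/2}$ |

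**Comparison with Herman [Her24].** Write $N=d^2$ for the cost of testing. Theorem 1.3 adapts Herman's pair and triple collision tests, and at $s=d^{4/3}$ it has his cost of $N^{2/3}$. Theorem 1.1 uses a different test and brings the product of copies and proof length down to $\widetilde O(N)$. Even if the EPR pairs are charged as communication, taking $s=d^{6/5}$ makes both costs $\widetilde O(N^{3/5})$.

These theorems concern quantum states and do not settle Herman's question for distributions. We also do not know whether the number of EPR pairs, or Theorem 1.3, is optimal.

**Comparison with Chiesa and Gur [CG18].** Theorem 1.2 needs a new argument, because the general product bound of [CG18] fails for quantum coins. To prove that a bipartite pure state is maximally entangled, the prover can rotate and return the verifier's EPR halves, and the verifier can swap-test the result against one copy. This separates maximal entanglement from Schmidt rank $d/2$ with a constant gap and $O(\log d)$ qubits. Testing the same promise takes $\Omega(d)$ copies [CHW07].

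### 1.2 Further Related Works

Caro et al. [CEH+24] study whether a prover can help a resource-constrained verifier with quantum learning and testing. Wood [Woo26] studies quantum interactive proofs of proximity in the query model. Herman and Rothblum [HR25] give computationally sound arguments for general distribution properties.

Several of our ingredients are borrowed. Convexity is used in [HR22] to show that false tags bias a global quantity in only one direction. Certifying flatness through moments appears in [BC17, Her24]. Our random thresholds form a classical elicitation mechanism [BDM64]. Our estimator is built from the partial swaps of density matrix exponentiation [LMR14, KLL+17], and its underlying operator is a transfer matrix of the Heisenberg spin chain. Projecting away large eigenvalues follows [PTTW26], and the way we find them in Section 5.2 follows [PSTW25].

## 2 Technical Overview

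**The communication phase.** The verifier sends halves of $m$ maximally entangled states, each with a random threshold $\theta_i$. By measuring its half, the honest prover collapses the verifier's half to a uniformly random eigenvector of $\rho$, with some eigenvalue $x_i$. It replies with the set $S=\{i:x_i>\theta_i\}$. The thresholds in $S$ reveal the histogram of the spectrum. Most eigenvalues are small, so $S$ is sparse and cheap to send.

**Checking the reply.** Give $S$ the score $\sum_{i\in S}(x_i-\theta_i)$. The honest set maximizes this score, and each wrong decision loses $|x_i-\theta_i|$. Since $\int_0^\infty(x-\theta)_+\,d\theta=x^2/2$, the normalized maximum is close to $\frac12\operatorname{tr}\rho^2$.

The verifier can estimate this maximum without the prover. It can also estimate the score, by swapping its EPR halves with copies of $\rho$. If the two estimates agree, the reply is almost entirely correct. Thus pair collisions suffice, and the triple collisions of [Her24] are not needed.

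**Large eigenvalues.** This plan needs $\operatorname{tr}\rho^2$ to within $\varepsilon^2/d$. If $\rho$ has an eigenvalue near $1/2$, that accuracy costs $\Omega(d^2)$ copies. A classical verifier would learn the heavy elements and erase them, but learning a heavy eigenspace is too expensive here.

We instead run the plan on a bounded matrix $G\approx\sin(t\rho)$, where $t\approx\sqrt s$. Proposition A.1 estimates the *unnormalized* traces $\operatorname{tr}(AG)$ and $\operatorname{tr}(AG^2)$ from $2t^2$ copies with standard deviation $O(\|A\|)$, independently of $d$ and $\rho$. The verifier estimates the eigenvalues above $1/t$ by itself. Together with the spectrum of $G$, these determine the spectrum of $\rho$.

**Entangled cheating.** A prover that measures its halves jointly can entangle the verifier's registers and inflate the variance of the swap statistic. To prevent this, the verifier measures the Young diagram of the selected registers and rejects a long row or column. This measurement commutes with the score and bounds the variance for every prover.

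**The lower bound.** For a nearly flat state, matrix concentration on the unitary group shows that a short proof gains almost nothing from knowing the eigenbasis. The verifier's copies can then be replaced by a classical Young diagram, and a matrix version of the argument of [CG18] removes the prover.

## 3 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\Delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The swap of registers $i$ and $j$ is $\mathsf{Sw}_{ij}$. The imaginary unit is $\mathrm i$.

**Definition 3.1** (Source)**.** *A source is a pair of positive semidefinite $d\times d$ matrices $\rho_+,\rho_-$ of total trace $1$. A sample is the state $\rho_+\oplus\rho_-$, which consists of a classical sign and a $d$-dimensional register. We write $H=\rho_+-\rho_-$, and $p\in\mathbb R^d$ for the spectrum of $H$. Note that $\|p\|_1\le1$.*

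A single state is the source $(\rho,0)$. Two states give the source $(\rho/2,\rho'/2)$, for which $\|p\|_1=\Delta(\rho,\rho')$.

**Definition 3.2** (Public-coin proof system)**.** *Each verifier message consists of random bits and halves of fresh maximally entangled states. The verifier keeps the bits and the other halves. The prover's messages have predetermined lengths. After the last message, the verifier measures everything it holds together with fresh samples, which are independent of the prover's registers. It must accept yes-instances with probability at least $2/3$ for some prover, and no-instances with probability at most $1/3$ for every prover. A cheating prover may know the input exactly.*

**Sorted distance.** For $y,y'\in\mathbb R^d$, let $W(y,y')$ be the $\ell_1$ distance between their sorted versions. Let $\chi(x,\theta)=1$ if $\theta$ lies strictly between $0$ and $x$, and $0$ otherwise. Put $N_y(\theta)=\sum_a\chi(y_a,\theta)$. The usual formulas for transportation distance on the line give
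$$W(y,y')=\int|N_y-N_{y'}|=\max_{F\ 1\text{-Lipschitz}}\ \sum_a\big(F(y_a)-F(y'_a)\big),\tag{1}$$
$$\sum_a\big(F(y_a)-F(y'_a)\big)=\int\operatorname{sgn}(\theta)F'(\theta)\big(N_y(\theta)-N_{y'}(\theta)\big)\,d\theta.\tag{2}$$
For Hermitian $A,B$ we have $W(\operatorname{spec}A,\operatorname{spec}B)\le\|A-B\|_1$ and $\|F(A)-F(B)\|_F\le\operatorname{Lip}(F)\|A-B\|_F$ [Bha97].

**Young diagrams.** *Weak Schur sampling* on $u$ registers measures the isotypic decomposition under their permutations. Its outcome is a Young diagram $\lambda$. Add a register $0$. On the $\lambda$-component, the eigenvalues of $\sum_{i=1}^u\mathsf{Sw}_{0i}$ are contents of boxes that can be added to $\lambda$ [OV96]. Its norm there is therefore at most the length of the longest row or column of $\lambda$.

**Theorem 3.3** (Tomography [OW16])**.** *From $n$ copies of a $d$-dimensional state $\rho$, one can obtain a density matrix $\widehat\rho$ with $\mathbb E\|\widehat\rho-\rho\|_F^2\le4d/n$.*

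Applied to $\rho_+\oplus\rho_-$, this gives a Hermitian $\widehat H$ with $\|\widehat H\|_1\le1$. With probability $0.99$ it satisfies $\|\widehat H-H\|_F\le\varepsilon/\sqrt d$, using $O(d^2/\varepsilon^2)$ samples.

**The filter.** For an integer $t\ge2$, define
$$\mu(x)=(1+\mathrm ix/t)^{t^2},\qquad g(x)=\operatorname{Im}\mu(x),\qquad G=g(H).$$
On $[-1,1]$ we have $|\mu|\le\sqrt e$ and $g'(x)=t\operatorname{Re}(1+\mathrm ix/t)^{t^2-1}$. For $|x|\le1/t$, this last power has modulus at least $1$ and argument in $[-1,1]$. Hence
$$|g|\le2\ \text{ and }\ |g'|\le2t\ \text{ on }[-1,1],\qquad g'\ge t/2\ \text{ on }[-1/t,1/t].\tag{3}$$
Since $g(0)=0$, we have $\|g(y)\|_1\le2t$ whenever $\|y\|_1\le1$.

**Claim 3.4.** *For $p,\alpha\in[-1,1]^d$,*
$$W(p,\alpha)\le\frac2t\,W(g(p),g(\alpha))+5\int_{|\theta|\ge1/t}|N_p-N_\alpha|.$$

*Proof.* Let $F$ be 1-Lipschitz. By (3), there is a $(2/t)$-Lipschitz function $\Phi$ on $\mathbb R$ with $\Phi\circ g=F$ on $[-1/t,1/t]$. The difference $F-\Phi\circ g$ vanishes on that interval and is 5-Lipschitz on $[-1,1]$. Apply (1) to $\Phi$ and (2) to the difference. □

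## 4 Public Coin Protocol for a Verified Spectrum

**Theorem 4.1.** *For $\varepsilon\in(0,0.1)$ and $d\le s\le d^2$, there is a 2-message public-coin protocol, with the costs stated in Theorem 1.1, whose verifier either rejects or outputs $\alpha\in\mathbb R^d$. For every source:*

- **Completeness.** *With the honest prover, with probability at least $3/4$ the verifier outputs $\alpha$ with $W(\alpha,p)\le\varepsilon$.*
- **Soundness.** *With any prover, the probability that it outputs $\alpha$ with $W(\alpha,p)>\varepsilon$ is at most $1/4$.*

We prove this with error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$. Set $\ell=\log(d/\varepsilon)$ and
$$t=\Big\lceil\frac{\sqrt s}{\varepsilon}\Big\rceil,\quad \Gamma=\frac{\varepsilon^2t^2}{d},\quad k=\Big\lceil\frac{t^2}{\Gamma^2}+\frac{\ell^2}{\varepsilon^3}\Big\rceil,\quad m=\Big\lceil\frac{4dk}{t}\Big\rceil,\quad w=\frac{4d}{m}.$$
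Let $L=\lceil C_1(\sqrt k+1/w)\rceil$. Here $C_1$ is a large absolute constant, and $C$ below is a large constant chosen after $C_1$. These choices give
$$\Gamma\ge1,\qquad \frac t{2k}\le w\le\frac tk,\qquad wt\le\Gamma^2,\qquad wL\le(2C_1+1)\Gamma.\tag{4}$$

The *grid* consists of $0$ and the numbers $\pm(\varepsilon/d)(1+\varepsilon)^j$ for $j\ge0$. It cuts $[-2,2]$ into $O(\ell/\varepsilon)$ intervals, called *buckets*. Given thresholds $\theta_1,\dots,\theta_m$, a set $S\subseteq[m]$ and a vector $y$, define
$$\operatorname{err}(S,y)=\sum_{\text{buckets }I}\Big|\,w\cdot\#\{i\in S:\theta_i\in I\}-\int_IN_y\,\Big|.$$

---

**Protocol 4.1.1: Spectrum Verification with Quantum Coins**

1. V: send halves of $m$ maximally entangled states of local dimension $d$, keeping registers $1,\dots,m$. Send independent uniform thresholds $\theta_1,\dots,\theta_m\in[-2,2]$.

2. P: obtain $\widehat H$ as described after Theorem 3.3, with eigenvalues $\widehat p_a$ and eigenvectors $\widehat e_a$. Measure each received register in the complex conjugate of this basis, with outcomes $a_i$. Send
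$$S=\{i:\chi(g(\widehat p_{a_i}),\theta_i)=1\}.$$
Also send the vector $\alpha$ obtained by rounding $\widehat p$ toward zero to the grid, encoded as a list of multiplicities.

3. V (histogram): reject unless $\alpha\in\mathbb R^d$, $\|\alpha\|_1\le1$, $|S|\le400k$, and $\operatorname{err}(S,g(\alpha))\le C\varepsilon t$.

4. V (large eigenvalues): compute $\widehat N$ by Proposition A.4. Reject unless $\int_{|\theta|\ge1/t}|\widehat N-N_\alpha|\le C\varepsilon$.

5. V (shape): split $S$ by the sign of $\theta_i$. Let $P$ project onto the subspace where the Young diagrams of both parts have all rows and columns shorter than $L$. Measure $\{P,I-P\}$, and reject on the second outcome.

6. V (score): measure the observable of Proposition A.1 for $f=g$ and
$$A=w\sum_{i\in S}\operatorname{sgn}(\theta_i)\,\mathsf{Sw}_{0i}\,P.$$
Subtract $w\sum_{i\in S}|\theta_i|$ and call the result $\widehat\Sigma$. On fresh samples, measure the observable for $f=g^2$ and $A=I$, and call the result $\widehat Q$. Reject unless $\widehat\Sigma\ge\frac12\widehat Q-C\Gamma$.

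7. V: output $\alpha$.

---

The verifier uses $\widetilde O(t^2)=\widetilde O(s)$ samples. The prover's message has $O(k\ell+\ell^2/\varepsilon)=\widetilde O(d^2/s)$ bits; an oversized $S$ is replaced by an abort symbol. Also $m=\widetilde O(d^3/s^{3/2})$.

We begin with two claims used for both completeness and soundness. If the pairs $(a_i,\theta_i)$ are independent and uniform on $[d]\times[-2,2]$, then $X=w\sum_i\phi(a_i,\theta_i)$ satisfies
$$\mathbb EX=\sum_a\int\phi(a,\theta)\,d\theta,\qquad\operatorname{Var}X\le w\sum_a\int\phi(a,\theta)^2\,d\theta.\tag{5}$$
For such pairs, let $S_y=\{i:\chi(y_{a_i},\theta_i)=1\}$.

**Claim 4.2.** *Let $y,y'\in[-2,2]^d$ have $\ell_1$ norm at most $2t$. Then $\mathbb E\operatorname{err}(S_y,y)=O(\varepsilon t)$. Moreover, for all thresholds and all sets $S,S'$,*
$$W(y,y')\le\operatorname{err}(S,y)+\operatorname{err}(S',y')+w|S\triangle S'|+6\varepsilon t.$$

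*Proof.* By (5) and Cauchy–Schwarz, the expectation is at most
$$\sum_I\Big(w\int_IN_y\Big)^{1/2}=O\big(\sqrt{(\ell/\varepsilon)\,wt}\big)=O(\varepsilon t).$$
The function $\chi(y_a,\cdot)$ is constant on every bucket except the one containing $y_a$. That bucket has length at most $\varepsilon|y_a|+\varepsilon/d$. Averaging $N_y$ over each bucket therefore changes it by at most $3\varepsilon t$ in $L^1$, and likewise for $N_{y'}$. Now use (1) and the triangle inequality. □

The *score* is the following observable on the verifier's registers, where $G_i$ denotes $G$ acting on register $i$:
$$\Sigma=w\sum_{i\in S}\operatorname{sgn}(\theta_i)(G_i-\theta_i).$$
Probabilities involving $\Sigma$ refer to measuring it immediately after Step 2. This experiment is used only in the analysis.

**Claim 4.3.** *With probability at least $0.99$, $|\widehat Q-\operatorname{tr}G^2|\le C\Gamma/4$. Moreover, conditioned on any transcript $(\theta,S,\alpha)$, for every real $y$,*
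$$\Pr[\text{Step 5 passes and }\widehat\Sigma\ge y+C\Gamma/4]\le2\Pr[\Sigma>y]+0.01,$$
$$\Pr[\text{Step 5 passes and }\widehat\Sigma\le y-C\Gamma/4]\le2\Pr[\Sigma<y]+0.01.$$

*Proof.* By Proposition A.1, $\widehat Q$ has mean $\operatorname{tr}G^2$ and variance at most $16$. Chebyshev's inequality gives the first statement.

The projector $P$ is a linear combination of permutations preserving both parts of $S$. It therefore commutes with $\Sigma$ and with the signed sum of swaps. Thus $A$ is Hermitian, and $\|A\|\le2wL$. On the range of $P$, the operator $\operatorname{tr}_0[AG_0]-w\sum_{i\in S}|\theta_i|$ equals $\Sigma$.

Let $\psi$ purify the conditional state. Apply Proposition A.2 to $P\psi$, with $\eta=8wL$ and $\delta=C\Gamma/4$. By commutation, $\|\mathbf 1_{\Sigma>y}P\psi\|^2\le\Pr[\Sigma>y]$. By (4), $2\eta^2/\delta^2\le0.01$ for large $C$. The lower tail is identical. □

### 4.1 Completeness of Protocol 4.1.1

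Fix $\widehat H$ with $\|\widehat H-H\|_F\le\varepsilon/\sqrt d$, and put $\widehat G=g(\widehat H)$. Then
$$W(\alpha,\widehat p)\le2\varepsilon,\qquad W(\alpha,p)\le3\varepsilon,\qquad\|\widehat G-G\|_F^2\le4\Gamma.$$
The pairs $(a_i,\theta_i)$ are independent and uniform, and register $i$ collapses to $\widehat e_{a_i}$. In this subsection, implicit constants do not depend on $C$.

**Claim 4.4.** *Steps 3–5 reject with probability at most $0.05$.*

*Proof.* We have $\mathbb E|S|\le2t/w\le4k$, so the size check fails with probability at most $0.01$. By Claim 4.2 and $W(g(\alpha),g(\widehat p))\le4\varepsilon t$, we have $\mathbb E\operatorname{err}(S,g(\alpha))=O(\varepsilon t)$. The histogram check therefore fails with probability at most $0.01$. The same holds for Step 4, by Proposition A.4 and $W(\alpha,p)\le3\varepsilon$.

Each index occurs among the $a_i$ with expected multiplicity $4/w$. By Chernoff and union bounds, with probability $0.99$ all multiplicities are $O(1/w+\log d)=O(1/w+\sqrt k)$. For large $C_1$, Proposition A.3 then applies to both parts of $S$ with $R=L/10$. So Step 5 rejects with probability at most $0.01$. □

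**Claim 4.5.** *Step 6 rejects with probability at most $0.04$.*

*Proof.* Measure each register in an eigenbasis of $H$. The score becomes a sum of $m$ independent terms. By (5), its mean is
$$\sum_a\Big(g(\widehat p_a)\langle\widehat e_a,G\widehat e_a\rangle-\tfrac12g(\widehat p_a)^2\Big)=\tfrac12\operatorname{tr}G^2-\tfrac12\|G-\widehat G\|_F^2.\tag{6}$$
Each term has magnitude at most $4w$ and vanishes outside $S$. The variance is thus at most $16w^2\,\mathbb E|S|\le32wt\le32\Gamma^2$.

Hence $\Sigma\ge y:=\frac12\operatorname{tr}G^2-C\Gamma/4$ with probability $0.99$. Average the lower-tail bound of Claim 4.3 over transcripts, and use the same claim's bound on $\widehat Q$. □

Including the failure of tomography, the total error probability is at most $0.1$.

### 4.2 Soundness of Protocol 4.1.1

Fix any prover. Implicit constants may now depend on $C$. Call a transcript *bad* if it passes Step 3 and $W(g(\alpha),g(p))>C'\varepsilon t$, where $C'$ is a sufficiently large constant.

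**Claim 4.6.** *The probability that the transcript is bad and $\Sigma>\frac12\operatorname{tr}G^2-2C\Gamma$ is at most $0.01$.*

*Proof.* Measure all $m$ of the verifier's registers in an eigenbasis of $H$, with outcomes $a_i$, and write $x_i=g(p_{a_i})$. This also measures $\Sigma$.

Given the thresholds, the verifier's registers are maximally mixed when averaged over the prover's reply. So the pairs $(a_i,\theta_i)$ are independent and uniform, although the reply may be arbitrarily correlated with them.

Let $S^*=S_{g(p)}$, and let $\Sigma^*$ be its score. The term $\operatorname{sgn}(\theta_i)(x_i-\theta_i)$ is positive exactly when $i\in S^*$. Therefore
$$\Sigma^*-\Sigma=w\sum_{i\in S\triangle S^*}|x_i-\theta_i|.\tag{7}$$

Put $h=\varepsilon t/d$. With probability at least $0.99$, the following three bounds hold. None of them involves the reply.

- $\Sigma^*\le\frac12\operatorname{tr}G^2+O(\Gamma)$, by the mean and variance calculation of Claim 4.5 with $\widehat H=H$.
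- $\operatorname{err}(S^*,g(p))=O(\varepsilon t)$, by Claim 4.2.
- $w\cdot\#\{i:|x_i-\theta_i|\le h\}=O(dh)$, since the expectation is at most $2dh$ by (5).

Suppose also that $\Sigma>\frac12\operatorname{tr}G^2-2C\Gamma$. Then (7) is $O(\Gamma)$. Separating the indices with $|x_i-\theta_i|\le h$ from the others gives
$$w|S\triangle S^*|=O(dh+\Gamma/h)=O(\varepsilon t).$$
If Step 3 passes, Claim 4.2 now gives $W(g(\alpha),g(p))=O(\varepsilon t)$. So the transcript is not bad. □

*Proof of soundness.* If $\widehat Q$ is accurate and Step 6 passes, then $\widehat\Sigma\ge y+C\Gamma/4$ for $y=\frac12\operatorname{tr}G^2-2C\Gamma$. Integrate Claim 4.3 over the bad transcripts and apply Claim 4.6. The verifier accepts a bad transcript with probability at most $0.04$.

With probability $0.99$, the estimate $\widehat N$ is accurate. In that case passing Step 4 implies $\int_{|\theta|\ge1/t}|N_p-N_\alpha|=O(\varepsilon)$. By Claim 3.4, except with probability $0.05$, the verifier rejects or outputs $\alpha$ with $W(\alpha,p)=O(\varepsilon)$. This proves Theorem 4.1. □

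**Remark 4.7** (Precision and running time)**.** It suffices to send the first $O(\ell)$ bits of each threshold. This cannot help a cheating prover, and it changes the honest reply with probability at most $0.01$.

Weak Schur sampling is efficient. The observables in Step 6 are polynomially bounded combinations of normalized partial traces of polynomial-size circuits. They can be block-encoded and measured to inverse-polynomial precision [GSLW19]. Thus the verifier runs in time $\mathrm{poly}(d/\varepsilon)$, as does the prover once it has $\widehat H$.

### 4.3 From a verified spectrum to property verification

*Proof of Theorem 1.1.* For unitarily invariant $\mathcal P$,
$$\Delta(\rho,\mathcal P)=\tfrac12\inf_{\sigma\in\mathcal P}W(\operatorname{spec}\rho,\operatorname{spec}\sigma).$$
One inequality was recalled in Section 3, and the other follows by aligning eigenbases. Run Theorem 4.1 with accuracy $\varepsilon/2$. Accept if it outputs $\alpha$ with $\frac12\inf_{\sigma\in\mathcal P}W(\alpha,\operatorname{spec}\sigma)\le(\varepsilon_c+\varepsilon_f)/2$. As in [HR22, Her24], the time needed for this last classical decision depends on $\mathcal P$.

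For two states, use the source $(\rho/2,\rho'/2)$ and output $\|\alpha\|_1$. It differs from $\Delta(\rho,\rho')$ by at most $W(\alpha,p)$. □

## 5 Lower Bound for Public Coin Protocols

### 5.1 Removing the prover

Call $\rho$ *$\Lambda$-flat* if $I/(2d)\preceq\rho\preceq\Lambda I/d$.

**Theorem 5.1.** *Suppose a unitarily invariant promise problem has a public-coin proof with $s$ copies and $c\ge1$ prover qubits, where $sc\le(d/(90\Lambda))^2$. Then a tester with no prover and $O(sc)$ copies distinguishes the $\Lambda$-flat yes-instances from all no-instances.*

Let $\mathcal R$ be everything the verifier holds when communication ends, and let $\tau$ be the normalized trace on $\mathcal R$. Let $\Xi$ be the set of states of $\mathcal R$ that some prover can produce. This set does not depend on the input.

Let $M$ be the accepting measurement operator. On input $\rho$ and state $\xi\in\Xi$, the verifier accepts with probability $\operatorname{tr}(\xi E(\rho))$, where
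$$E(\rho)=\operatorname{tr}_{\rm copies}\big[M(I\otimes\rho^{\otimes s})\big].$$
Put $\overline E(\rho)=\mathbb E_UE(U\rho U^*)$ for Haar-random $U\in SU(d)$. For Hermitian $Z$, write $|Z|_\Xi=\sup_{\xi\in\Xi}|\operatorname{tr}\xi Z|$.

**Claim 5.2.** *Every $\xi\in\Xi$ satisfies $\xi\preceq4^cI/\dim\mathcal R$.*

*Proof.* A verifier message tensors the verifier's state with a maximally mixed state. The prover's local operations leave that state unchanged. A message $B$ of $b$ qubits extends it from $\xi_A$ to $\xi_{AB}$. Averaging over the $4^b$ Pauli operators on $B$ shows that $\xi_{AB}\preceq4^b\,\xi_A\otimes I/2^b$. Induct over the messages. □

We use the following inequality of Huang and Tropp [HT21, Theorem 1.1]. Consider a compact Riemannian submanifold of Euclidean space with its uniform measure and Ricci curvature at least $\kappa>0$. Let $f$ be a smooth Hermitian-matrix-valued function on it, with $\|\sum_j(\partial_jf)^2\|\le v$ in an orthonormal frame at every point. Then for even $q\ge2$,
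$$\big(\mathbb E\,\tau[(f-\mathbb Ef)^q]\big)^{1/q}\le\sqrt{qv/\kappa}.\tag{8}$$
For $SU(d)$ with the Frobenius metric, $\kappa=d/2$.

**Claim 5.3.** *If $\rho$ is $\Lambda$-flat, then $\mathbb E_U|E(U\rho U^*)-\overline E(\rho)|_\Xi\le6\Lambda\sqrt{sc}/d$.*

*Proof.* Let $f(U)=E(U\rho U^*)$ and fix $\sigma=U\rho U^*$. Let $(X_j)$ be an orthonormal basis of the traceless Hermitian matrices. In direction $\mathrm iX_jU$, the derivative of $\sigma^{\otimes s}$ is $L_j\sigma^{\otimes s}$, where $L_j$ is the sum of $\mathrm i[X_j,\sigma]\sigma^{-1}$ over the $s$ copies.

Let $\Omega$ purify $\sigma^{\otimes s}$, and put $v_j=L_j\Omega$. Then $\partial_jf=(I\otimes\langle\Omega|)M(I\otimes|v_j\rangle)$. This matrix is Hermitian and $\|M\|\le1$, so
$$\Big\|\sum_j(\partial_jf)^2\Big\|=\Big\|\sum_j(\partial_jf)(\partial_jf)^*\Big\|\le\Big\|\sum_j|v_j\rangle\langle v_j|\Big\|=\max_{x}\Big\|\sum_jx_jv_j\Big\|^2,$$
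where $x$ ranges over complex unit vectors.

For such $x$, let $Y=\mathrm i[\sum_jx_jX_j,\sigma]$. Then $\|Y\|_F\le\Lambda/d$. Since $\operatorname{tr}Y=0$, the cross terms between different copies vanish, and
$$\Big\|\sum_jx_jv_j\Big\|^2=s\operatorname{tr}(Y\sigma^{-1}Y^*)\le2s\Lambda^2/d.$$

Take $q=2c$ and $Z=f-\mathbb Ef$. Jensen's inequality and Claim 5.2 give $|Z|_\Xi\le2(\tau[Z^q])^{1/q}$. By (8), its expectation is at most $4\Lambda\sqrt{2sc}/d$. □

*Proof of Theorem 5.1.* By Schur–Weyl duality, $\mathbb E_U(U\rho U^*)^{\otimes s}$ is a mixture of the normalized isotypic projectors. The weights are the probabilities of weak Schur sampling on $\rho^{\otimes s}$. Hence $\overline E(\rho)=\mathbb E_\lambda E_\lambda$ for known matrices $0\preceq E_\lambda\preceq I$.

The tester draws $K$ diagrams, each from $s$ copies, and averages the matrices $E_\lambda$ to obtain $\widehat E$. It accepts if $\sup_{\xi\in\Xi}\operatorname{tr}\xi\widehat E\ge1/2$.

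Let $Z=\widehat E-\overline E(\rho)$. The matrix $KZ$ is a sum of $K$ independent centered matrices of norm at most $1$. Repeated use of the Golden–Thompson inequality, as in [AW02], gives
$$\mathbb E\,\tau[e^{\pm\beta KZ}]\le(\cosh\beta)^K\le e^{K\beta^2/2}.$$
By Claim 5.2 and Jensen's inequality, $e^{\beta K|Z|_\Xi}\le4^c\,\tau[e^{\beta KZ}+e^{-\beta KZ}]$. Taking $\beta=\sqrt{c/K}$ gives $\mathbb E|Z|_\Xi\le3\sqrt{c/K}$. So for a suitable $K=O(c)$, we have $|Z|_\Xi<0.1$ with probability $0.9$.

For a no-instance, soundness applies to every rotation, so $\sup_\xi\operatorname{tr}\xi\overline E(\rho)\le1/3$. For a $\Lambda$-flat yes-instance, completeness applies to every rotation. By Claim 5.3, the supremum is then at least $2/3-6/90=0.6$. □

### 5.2 Reduction to flat states

**Lemma 5.4.** *Fix a constant $\delta\in(0,1/2)$, and let $d$ be large. Using $n=\lceil d^2/\log^5d\rceil$ copies of $\rho$, one can choose a channel whose output $\rho^\flat$ on one copy of $\rho$ has the following properties with probability $0.99$. It is $O(\log^5d)$-flat, and*
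$$|2\Delta(\rho^\flat,I/d)-\Delta(\rho,I/d)|\le3\delta.$$

*Proof.* There is a channel taking $\rho^{\otimes n}$ to $n$ copies of a uniformly random purification $\psi\in\mathbb C^d\otimes\mathbb C^d$ of $\rho$ [TWZ25]. Apply it, followed by the covariant measurement of [Hay98], whose outcome $\phi$ has density proportional to $|\langle\phi,\psi\rangle|^{2n}$. Up to a phase,
$$\phi=\sqrt b\,\psi+\sqrt{1-b}\,\zeta,$$
where $b\sim\mathrm{Beta}(n+1,d^2-1)$ and $\zeta$ is a uniform unit vector orthogonal to $\psi$.

View these vectors as $d\times d$ matrices, so that $\rho=\psi\psi^*$. With probability $0.99$, we have $b\ge n/(4d^2)$ and $\|\zeta\|=O(d^{-1/2})$. The latter follows from the usual norm bound for a Gaussian matrix.

Let $r=\lceil\delta d\rceil$, and let $Q$ project away from the top $r$ left singular vectors of $\phi$. Then $\|Q\phi\|\le r^{-1/2}$, and so
$$\|Q\rho Q\|=\|Q\psi\|^2=O\big(1/(bd)\big)=O(\log^5d/d).$$
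Define
$$\rho'=Q\rho Q+(1-\operatorname{tr}Q\rho)\,\frac{I-Q}{r},\qquad\rho^\flat=\frac12\Big(\rho'+\frac Id\Big).$$
The state $\rho^\flat$ has the required flatness, and $2\Delta(\rho^\flat,I/d)=\Delta(\rho',I/d)$.

For any state $\sigma$, the distance $\Delta(\sigma,I/d)$ is the integral over $x\in[0,1/d]$ of the number of eigenvalues below $x$. Since $\rho'-\rho$ has rank at most $2r$, these counts differ by at most $2r$ between $\rho'$ and $\rho$. The distances therefore differ by at most $2r/d\le3\delta$. □

*Proof of Theorem 1.2.* Wang [Wan26, Theorem 5.14] proves that, for a sufficiently small constant $\varepsilon_1$, estimating $\Delta(\rho,I/d)$ to within $\varepsilon_1$ with probability $2/3$ takes $\Omega(d^2/\log^4d)$ copies. Set $\varepsilon_0=\delta=\varepsilon_1/5$, and suppose $sc<d^2/\log^{11}d$.

Apply Lemma 5.4. For large $d$, Theorem 5.1 applies with $\Lambda=O(\log^5d)$ to each of the constantly many threshold pairs $(j\delta,(j+1)\delta)$. Run the resulting testers on $\rho^\flat$, with a constant number of repetitions. The first accepting threshold estimates $\Delta(\rho^\flat,I/d)$ to within $\delta$. We have then estimated $\Delta(\rho,I/d)$ to within $5\delta$ using $O(d^2/\log^5d)$ copies, a contradiction.

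For the bound on $s$, take $\varepsilon_c=0$ and simulate the honest prover for $I/d$. This gives a mixedness tester with $s$ copies, and such a tester needs $\Omega(d)$ copies [CHW07, OW21]. □

## 6 Public Coin Protocol with Classical Messages

To prove Theorem 1.3, we replace Herman's uniformly drawn elements by random vectors. Their tags are their components in approximate eigenspaces. Throughout this section $H=\rho$. Reset the parameters to
$$\delta=\varepsilon^2/\ell,\qquad t=\lceil\sqrt s/\delta^2\rceil,\qquad k=\lceil d^3/(\varepsilon^2s^2)\rceil,\qquad\gamma_0=\delta^2t/d.$$
Then $k\ge\varepsilon^{-2}$ and
$$1+d/k\le2s^2/d^2\le2(\gamma_0\delta^2t)^2.\tag{9}$$

Cut $[-2,2]$ at the points $\pm\gamma_0(1+\delta)^j$ for $j\ge0$. This gives $B=O(\ell/\delta)$ intervals. Represent the central interval by $\gamma_0$, and each other interval by its endpoint nearest zero. Write $\gamma_j$ for the representative of interval $j$.

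---

**Protocol 6.0.1: Spectrum Verification with Classical Coins**

1. V: send a $d\times k$ matrix $V$ with independent uniform entries $\pm1/\sqrt k$.

2. P: learn $\widehat\rho$ to Frobenius error $\delta^2/\sqrt d$. Let $\Pi_j$ be the spectral projector of $g(\widehat\rho)$ for interval $j$. Send $\alpha$ as in Protocol 4.1.1, the ranks $d_j$ of the $\Pi_j$, and the matrices $U_j=\Pi_jV$.

3. V: let $y$ have $d_j$ entries equal to $\gamma_j$. Check that $\alpha,y\in\mathbb R^d$, $\|\alpha\|_1\le1$ and $W(y,g(\alpha))\le C\varepsilon t$. Check also that
$$\sum_jU_j=V,\qquad\|U_j\|^2\le C(1+d/k),\qquad\sum_{j,l}\sqrt{|\gamma_j\gamma_l|}\,\big|\operatorname{tr}U_j^*U_l-\mathbf 1_{j=l}d_j\big|\le C\varepsilon t.$$

4. V: put $A_j=U_jU_j^*$ and $A=\sum_jA_j$. Measure $A$ on $\lceil\|A\|\rceil$ copies, and check that the average is at most $C$.

5. V: using Proposition A.1 with fresh copies for each $j$, estimate
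$$R=\sum_j\frac{\operatorname{tr}[A_j(G-\gamma_j)^2]}{|\gamma_j|}=\sum_j\frac{\|(G-\gamma_j)U_j\|_F^2}{|\gamma_j|}.$$
Check that the estimate is at most $C\delta^2t$.

6. V: perform Step 4 of Protocol 4.1.1. Output $\alpha$ if all checks pass, and reject otherwise.

---

The entries of the $U_j$ are sent to $O(\ell)$ bits, with the last matrix defined by $\sum_jU_j=V$. This rounding has a negligible effect on the honest prover's checks. The protocol uses $\widetilde O(s)$ copies and $O(Bdk\ell)=\widetilde O(d^4/s^2)$ bits.

The average in Step 4 has mean $\operatorname{tr}\rho A$ and variance at most $\operatorname{tr}\rho A$. The estimate in Step 5 is unbiased. By Proposition A.1 and (9), when $\|U_j\|^2=O(1+d/k)$ its variance is
$$O\Big(\gamma_0^{-2}\sum_j\operatorname{tr}\rho A_j^2\Big)=O\big((\delta^2t)^2\operatorname{tr}\rho A\big).\tag{10}$$
For a unit vector $e$, the variable $\|V^*e\|^2$ has mean $1$ and variance at most $2/k$ [Hut89]. Thus for any fixed orthonormal basis $(e_a)$ and weights $h_a\ge0$,
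$$\mathbb E\sum_ah_a\big|\|V^*e_a\|^2-1\big|\le2\varepsilon\sum_ah_a.\tag{11}$$

**Claim 6.1** (Completeness)**.** *For large $C$, with probability at least $3/4$ the honest prover passes all checks and $W(\alpha,p)\le3\varepsilon$.*

*Proof.* Assume tomography succeeds. The rounding rules give $W(\alpha,p)\le3\varepsilon$ and $W(y,g(\alpha))=O(\varepsilon t)$. The standard norm bound for a random sign matrix gives $\|U_j\|^2\le\|V\|^2=O(1+d/k)$ with probability $0.99$. In the last sum of Step 3, the terms with $j\ne l$ vanish, and the others have total expectation $O(\varepsilon t)$ by (11).

Since $\mathbb EVV^*=I$, we have $\mathbb E\operatorname{tr}\rho A=1$ and
$$\mathbb ER\le\frac{2\|G-g(\widehat\rho)\|_F^2}{\gamma_0}+2\big(2\delta^2t+4d\gamma_0\big)=O(\delta^2t).$$
None of these implicit constants depends on $C$. Markov's inequality, (10) and Proposition A.4 finish the proof. □

**Claim 6.2** (Soundness)**.** *With any prover, except with probability $1/4$, the verifier rejects or $W(\alpha,p)=O(\varepsilon)$.*

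*Proof.* Fix messages that pass Step 3. If $\operatorname{tr}\rho A>2C$, Step 4 passes with probability at most $2/C$, by Chebyshev's inequality. Otherwise, by (10), Step 5 passes with probability at most $0.01$ unless $R=O(\delta^2t)$. We may therefore assume this bound on $R$.

By (11) for the eigenbasis of $\rho$, with probability $0.99$ over $V$,
$$\sum_a|g(p_a)|\cdot\big|\|V^*e_a\|^2-1\big|=O(\varepsilon t).\tag{12}$$

Let $F$ be any 1-Lipschitz function with $F(0)=0$. Put $\Psi(x)=F(x)+2|x|$ and $\phi=\sqrt\Psi$. Then $|x|\le\Psi(x)\le3|x|$ and $|\phi(x)-\phi(\gamma)|\le3|x-\gamma|/\sqrt{|\gamma|}$. Since $V=\sum_jU_j$,
$$\Big\|\phi(G)V-\sum_j\phi(\gamma_j)U_j\Big\|_F\le3\sum_j\frac{\|(G-\gamma_j)U_j\|_F}{\sqrt{|\gamma_j|}}\le3\sqrt{BR}=O(\varepsilon\sqrt t).$$

By (12), $\|\phi(G)V\|_F^2=\sum_a\Psi(g(p_a))\pm O(\varepsilon t)$. By Step 3, $\|\sum_j\phi(\gamma_j)U_j\|_F^2=\sum_a\Psi(y_a)\pm O(\varepsilon t)$. Both squared norms are $O(t)$, so the two sums differ by $O(\varepsilon t)$.

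Subtracting the case $F=0$ and using (1) gives $W(g(p),y)=O(\varepsilon t)$. Hence $W(g(p),g(\alpha))=O(\varepsilon t)$. Proposition A.4 and Claim 3.4 complete the proof. □

Theorem 1.3 now follows as in Section 4.3.

## References

[AW02] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

[BC17] T. Batu and C. Canonne. Generalized uniformity testing. *FOCS*, 2017.

[BDM64] G. Becker, M. DeGroot, and J. Marschak. Measuring utility by a single-response sequential method. *Behavioral Science*, 1964.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[BOW19] C. Bădescu, R. O'Donnell, and J. Wright. Quantum state certification. *STOC*, 2019.

[BST26] A. Bakshi, A. V. Singh, and X. Tan. Optimal spectrum estimation. arXiv:2609.30171.

[CEH+24] M. Caro, J. Eisert, M. Hinsche, M. Ioannou, A. Nietner, and R. Sweke. Interactive proofs for verifying (quantum) learning and testing. arXiv:2410.23969.

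[CG18] A. Chiesa and T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.

[CHW07] A. Childs, A. Harrow, and P. Wocjan. Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem. *STACS*, 2007.

[DDTZ26] E. Du, C. Dwork, P. Tankala, and L. Zhang. Differentially private verification of distribution properties. arXiv:2604.10819.

[FOW26] M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

[Hay98] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A*, 1998.

[Her24] T. Herman. Public coin interactive proofs for label-invariant distribution properties. ECCC TR24-141, 2024.

[HR22] T. Herman and G. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. *STOC*, 2022.

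[HR23] T. Herman and G. Rothblum. Doubly-efficient interactive proofs for distribution properties. *FOCS*, 2023.

[HR25] T. Herman and G. Rothblum. How to verify any (reasonable) distribution property: computationally sound argument systems for distributions. *ICLR*, 2025.

[HT21] D. Huang and J. Tropp. Nonlinear matrix concentration via semigroup methods. *Electron. J. Probab.*, 2021. arXiv:2006.16562.

[Hut89] M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*, 1989.

[KLL+17] S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. Yoder. Hamiltonian simulation with optimal sample complexity. *npj Quantum Inf.*, 2017. Numbering follows arXiv:1608.00281.

[KLN19] H. Kobayashi, F. Le Gall, and H. Nishimura. Generalized quantum Arthur–Merlin games. *SIAM J. Comput.*, 2019.

[LMR14] S. Lloyd, M. Mohseni, and P. Rebentrost. Quantum principal component analysis. *Nature Physics*, 2014.

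[OV96] A. Okounkov and A. Vershik. A new approach to representation theory of symmetric groups. *Selecta Math.*, 1996.

[OW16] R. O'Donnell and J. Wright. Efficient quantum tomography. *STOC*, 2016.

[OW21] R. O'Donnell and J. Wright. Quantum spectrum testing. *Commun. Math. Phys.*, 2021.

[PSTW25] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.

[PTTW26] A. Pelecanos, X. Tan, E. Tang, and J. Wright. Beating full state tomography for unentangled spectrum estimation. *SODA*, 2026.

[TWZ25] E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. Preprint, 2025.

[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.

[Woo26] K. Wood. Quantum interactive proofs of proximity. arXiv:2611.08858.

## A Analysis of the Verifier's Measurements

### A.1 Filtered Collisions

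Let register $0$ be a formal copy of $\mathbb C^d$, and let $\mathcal R$ be any finite-dimensional register. Let $\Omega$ purify $2t^2$ samples. Let $J$ be the isometry $\psi\mapsto\psi\otimes\Omega$ on $\mathcal R$.

**Proposition A.1.** *Let $A$ be Hermitian on registers $0$ and $\mathcal R$, and let $f=b_0+b_1g+b_2g^2$ with real coefficients. There is an observable $Y$ on $\mathcal R$ and the samples, not depending on the source, such that*
$$\big\|YJ-J\operatorname{tr}_0[A\,f(H)_0]\big\|\le4(|b_1|+|b_2|)\,\|A\|.$$
*If $\mathcal R$ is trivial, then $Y$ has mean $\operatorname{tr}[Af(H)]$, and the left side is its standard deviation. If moreover the source is a single state $\rho$, then $\|A\|$ may be replaced by $\sqrt{\operatorname{tr}\rho A^2}$.*

*Proof.* Fix $r\le2t^2$ and $z_1,\dots,z_r\in\{\pm1/t\}$. Let $Z_j$ be the sign observable of sample $j$, and let $\mathbb E_j$ denote partial expectation over that sample. Define
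$$K_j=I+\mathrm iz_jZ_j\mathsf{Sw}_{0j},\qquad M_j=\mathbb E_jK_j=I+\mathrm iz_jH_0,\qquad T=\operatorname{tr}_0[AK_1\cdots K_r].$$
Since $Z_j\mathsf{Sw}_{0j}$ is a Hermitian involution, $K_j^*K_j=(1+t^{-2})I$. Also $\|M_j\|^2\le1+t^{-2}$.

The expectation of $T$ over all samples is $\overline T=\operatorname{tr}_0[AM_1\cdots M_r]$. Put $A_j=AM_1\cdots M_{j-1}$ and $K_{>j}=K_{j+1}\cdots K_r$. Telescoping gives
$$T-\overline T=\sum_jD_j,\qquad D_j=\mathrm iz_j(B_j-\mathbb E_jB_j),\qquad B_j=Z_j\operatorname{tr}_0[A_j\mathsf{Sw}_{0j}K_{>j}].$$
For $j<l$, the operator $D_l$ does not act on sample $j$, while $\mathbb E_jD_j=0$. Hence $\mathbb E[D_j^*D_l]=0$.

Let a superscript $(j)$ mean that register $0$ is replaced by the register of sample $j$. Move $A_j$ through the swap. It then commutes with $K_{>j}$, and taking the partial trace gives
$$B_j=Z_j\,K_{>j}^{(j)}\,A_j^{(j)}.$$
The swap has thus absorbed the trace without a factor of $d$. It follows that
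$$\mathbb E[D_j^*D_j]\preceq t^{-2}\,\mathbb E[B_j^*B_j]=t^{-2}(1+t^{-2})^{r-j}\operatorname{tr}_0\big[(\rho_++\rho_-)A_j^*A_j\big].\tag{13}$$
Summing over $j$,
$$\|TJ-J\overline T\|^2\le rt^{-2}(1+t^{-2})^{r-1}\|A\|^2\le2e^2\|A\|^2\le16\|A\|^2.$$
For a single state, $\rho$ commutes with every $M_j$. With $\mathcal R$ trivial, the trace in (13) is then at most $(1+t^{-2})^{j-1}\operatorname{tr}\rho A^2$. This gives the refined bound.

As matrices in register $0$, the operators $A$ and $K_j$ have entries acting on different registers. Therefore $T^*=\operatorname{tr}_0[AK_r^*\cdots K_1^*]$. This has the same form as $T$, with the samples reversed and the $z_j$ negated. So the same bounds hold for the Hermitian operators $\operatorname{Re}T$ and $\operatorname{Im}T$.

Suitable choices of $r$ and the $z_j$ make $M_1\cdots M_r$ equal to $\mu(H)$, $\mu(H)^2$ or $|\mu|^2(H)$. Finally,
$$g=\operatorname{Im}\mu,\qquad g^2=\tfrac12\operatorname{Re}\big(|\mu|^2-\mu^2\big).$$
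Let $Y$ be the corresponding linear combination, plus $b_0\operatorname{tr}_0A$. □

The next statement is a form of the Davis–Kahan bound [Bha97].

**Proposition A.2.** *Let $Y,X$ be Hermitian, and let $J$ be an isometry with $\|YJ-JX\|\le\eta$. For every $\delta>0$, real $y$, and vector $\psi$ of norm at most $1$, possibly entangled with another register,*
$$\|\mathbf 1_{Y\ge y+\delta}J\psi\|^2\le2\|\mathbf 1_{X>y}\psi\|^2+2\eta^2/\delta^2.$$

*Proof.* Let $D=\mathbf 1_{Y\ge y+\delta}J\mathbf 1_{X\le y}$. Then $\|YD-DX\|\le\eta$ and
$$D=\int_0^\infty e^{-uY}(YD-DX)e^{uX}\,du.$$
The integrand has norm at most $\eta e^{-u\delta}$, so $\|D\|\le\eta/\delta$. Now split $\psi$ into $\mathbf 1_{X>y}\psi$ and $\mathbf 1_{X\le y}\psi$. □

### A.2 The Shape Test

**Proposition A.3.** *Let $x$ be a tensor product of $u$ vectors from an orthonormal basis, none repeated more than $v$ times. Let $R\ge\max\{1,\sqrt u,2v\}$, and let $L\ge10R$ be an integer. Weak Schur sampling on $x$ gives a row or column of length at least $L$ with probability at most $2e^{-11R}$.*

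*Proof.* For a set $K$ of $L$ registers, let $P_K$ be its symmetrizer. The sum $\sum_KP_K$ is central, so it acts as a scalar on each irreducible representation $V_\lambda$.

Suppose $\lambda$ has a row of length at least $L$. By the branching rule, the subspaces $P_KV_\lambda$ are nonzero. Their span is invariant, so it is all of $V_\lambda$. Taking traces shows that the scalar is at least $1$. The probability of a long row is therefore at most $\sum_K\langle x,P_Kx\rangle$.

Let $v_a$ be the multiplicity of basis vector $a$ in $x$. If $K$ contains it $k_a$ times, then $\langle x,P_Kx\rangle=\prod_ak_a!/L!$. Hence
$$\sum_K\langle x,P_Kx\rangle\le\frac1{L!}\sum_{\sum_ak_a=L}\ \prod_av_a^{k_a}\le\frac{R^L}{L!}\prod_a\frac1{1-v_a/R}\le\Big(\frac{eR}L\Big)^Le^{2u/R}\le e^{-11R}.$$
For columns, use antisymmetrizers, whose expectations in $x$ are no larger. □

### A.3 Large Eigenvalues

**Proposition A.4.** *Using $t^2\cdot\mathrm{poly}(\log t,1/\varepsilon)$ samples, one can compute a function $\widehat N$ such that $\int_{|\theta|\ge1/t}|\widehat N-N_p|=O(\varepsilon)$ with probability $0.99$.*

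*Proof.* For $|x|>1/t$, let $\Phi_x(\theta)=\chi(x,\theta)\mathbf 1_{|\theta|\ge1/t}/x$. For other $x$, let $\Phi_x=0$. Then
$$\|\Phi_x\|_{L^1}\le1,\qquad\|\Phi_x-\Phi_{x'}\|_{L^1}\le2t|x-x'|,\qquad|\Phi_x(\theta)|\le1/|\theta|.$$
Take a sample with sign $b$, and suppose we could measure $H$ on it exactly, with outcome $x$. Then
$$\mathbb E[b\,\Phi_x]=\sum_ap_a\Phi_{p_a}=N_p\mathbf 1_{|\theta|\ge1/t}.$$

Phase estimation approximates this measurement to within $\varepsilon/t$, with failure probability $\varepsilon$. It uses controlled evolution under $H$ for total time $T=O(t/\varepsilon^2)$. By [LMR14] and [KLL+17, Lemma 8 and Remark 3], this evolution can be simulated to error $\varepsilon$ using $O(T^2/\varepsilon)$ samples. Clip the outcome to $[-1,1]$. The resulting function $b\,\Phi_x$ has bias $O(\varepsilon)$ in $L^1$.

Let $\widehat N$ be the average of $r=\lceil\varepsilon^{-2}\ln^2t\rceil$ independent repetitions. Then
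$$\mathbb E\|\widehat N-\mathbb E\widehat N\|_{L^1}\le2\int_{1/t}^1\frac{d\theta}{\theta\sqrt r}\le2\varepsilon.$$
Markov's inequality completes the proof. □
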